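# A descent direction generator with optimal dependence on the accuracy for nonsmooth convex functions under Wolfe line search, with an application to two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient and quasi-Newton methods with Wolfe line search are often applied to nonsmooth functions, where their classical theory fails. In this paper, we propose a conjugate gradient method with a rank-one update of the metric. It generates descent directions under all line searches and uses no constants of the problem. Fix the line search parameters. For every convex function on $\mathbb R^n$ with bounded level sets and every choice of weak Wolfe steps, the method reaches the scaled accuracy $\varepsilon$ in $O(n^2\ln^2(1/\varepsilon))$ iterations. We prove that the square on the logarithm is unavoidable. For $n\ge2$, every deterministic rule that computes descent directions from the data at the accepted iterates needs $\Omega(\ln^2(1/\varepsilon))$ iterations for some convex function and some Wolfe steps. If the slope in the Wolfe conditions is replaced by a bound that the method computes, then $O(n^2\ln(1/\varepsilon))$ iterations suffice. Finally, we apply a restarted version to two-layer ReLU networks with fixed output weights, a convex loss, and weight decay. For all data and all widths, the weights converge to a Clarke stationary point. With the modified search, the convergence is linear, with an asymptotic rate that depends only on the number of weights. All bounds count line searches, not function evaluations.

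**Keywords:** conjugate gradient methods; variable metric; Wolfe line search; nonsmooth optimization; complexity; neural networks

**Mathematics Subject Classification:** 65K05, 90C25, 90C30, 90C60

## 1. Introduction

Conjugate gradient (CG) and quasi-Newton methods divide each iteration between a rule that generates a direction and a line search that selects a step. Their theory is useful largely because it holds for whichever acceptable step the line search returns. That theory requires smoothness, which many applications, including ReLU networks, do not have.

In this paper, we consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz. We write $\partial f$ for the Clarke subdifferential [1] and call $x$ stationary if $0\in\partial f(x)$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k\in\partial f(x_k). \tag{1.2}$$

As usual, $d_k$ is called a descent direction if $g_k^Td_k<0$. Given $0<\delta<\sigma<1$, the step must satisfy

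$$f(x_{k+1})\le f(x_k)-\delta\alpha_kb_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge-\sigma b_k. \tag{1.4}$$

For $b_k=-g_k^Td_k$, these are the weak Wolfe conditions [2], and we speak of the *standard search*.

CG methods take $d_k=-g_k+\beta_kd_{k-1}$; see [3–5] for well-known coefficients. Yousif, Saleh, and Almaymuni [6] proposed

$$\beta_k^{OFR}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|\|d_{k-1}\|},\qquad \mu>1. \tag{1.5}$$

They proved that $g_k^Td_k\le-(1-1/\mu)\|g_k\|^2$ under all line searches, and they proved global convergence for functions with a Lipschitz gradient and bounded level sets. They recommended the method for two-layer networks, listing ReLU among the activations, and suggested combining it with a quasi-Newton method.

For nonsmooth functions, descent is not enough. Asl and Overton showed that the gradient method [7] and scaled memoryless BFGS [8] can fail with Wolfe steps on a simple convex function. Full variable metric methods do much better in experiments. Lewis and Overton [9] observed linear convergence of BFGS on many nonsmooth problems, and similar behavior is known for Shor's $r$-algorithm [10,11]. The proofs, however, cover special classes of functions [9,11,12]; recent positive and negative results for BFGS are in [13,14]. Other fast rates need additional structure. The CG method of [15] is linearly convergent under strong convexity. The method of Davis and Jiang [16] is locally nearly linearly convergent under quadratic growth and regularity assumptions.

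The ellipsoid method converges linearly on all convex functions [10,17], and cutting plane ideas have been combined with exact line searches [18]. These methods choose their own evaluation points. We know of no earlier direction rule with a complexity polynomial in $n$ and $\ln(1/\varepsilon)$ for all convex functions and all Wolfe steps.

In this study, we give such a rule and determine the best possible dependence on $\varepsilon$. For fixed $\delta$ and $\sigma$ and bounded level sets, we prove the following.

1. A variable metric form of (1.5) needs $O(n^2\ln^2(1/\varepsilon))$ iterations on every convex function under the standard search. With another choice of $b_k$, it needs $O(n^2\ln(1/\varepsilon))$ iterations (Theorem 3.2).
2. Under the standard search and for $n\ge2$, no deterministic descent direction generator has a worst-case bound of smaller order than $\ln^2(1/\varepsilon)$ (Theorem 4.1). This includes BFGS.
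3. With restarts, the method has a stationary cluster point for every locally Lipschitz function. If the function is piecewise strongly convex, but possibly nonconvex, the whole sequence converges, asymptotically with the orders in item 1 (Theorems 4.2 and 4.3). This covers the training of the hidden layer of a ReLU network with a convex loss and weight decay.

The paper is organized as follows. Section 2 presents the method. Section 3 proves the descent property and the rates for convex functions. Section 4 contains the lower bound and the application to networks. Section 5 concludes.

## 2. Proposed method and algorithm

The argument of [7] shows why (1.5) must be changed. Let $f(x)=M|x^{(1)}|+x^{(2)}$, and suppose that the iterates avoid the line $x^{(1)}=0$. All gradients have the same norm, so (1.5) gives $\|d_k\|\le2\|g_k\|$. If $\delta(1-1/\mu)M\ge4$, the standard search gives $f(x_k)-f(x_{k+1})\ge2\|x_{k+1}-x_k\|$. Hence

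$$\|x_{k+1}-x_k\|\le M\big(|x_k^{(1)}|-|x_{k+1}^{(1)}|\big).$$

The iterates therefore converge, although $f$ has no stationary point.

Our method stores an invertible matrix $J_k$, a unit vector $u_k$, and a number $\rho_k>0$, called the *floor*. The search direction is

$$d_k=J_ku_k, \tag{2.1}$$

and the initial values are

$$J_0=I,\qquad u_0=-g_0/\|g_0\|,\qquad \rho_0=\|g_0\|. \tag{2.2}$$

If $g_k^Td_{k-1}\le-\rho_{k-1}$, the old direction is still good, and $J,u,\rho$ are kept. Otherwise, iteration $k$ is called a *turn*. With $\eta=1/(1600n)$, we then compute

$$\gamma_k=\|J_{k-1}^Tg_k\|,\qquad v_k=\frac{J_{k-1}^Tg_k}{\gamma_k},\qquad \chi_k=v_k^Tu_{k-1},\qquad \bar\rho_k=\min\{\rho_{k-1},\gamma_k\}, \tag{2.3}$$

$$\eta_k=\max\Big\{\eta,\frac{\bar\rho_k}{\gamma_k}\Big\},\qquad \lambda_k=2|\chi_k|+\eta_k,\qquad N_k=\|u_{k-1}-\lambda_kv_k\|,\qquad \omega_k=\frac{\lambda_k}{4N_k}, \tag{2.4}$$

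and set

$$u_k=\frac{u_{k-1}-\lambda_kv_k}{N_k},\qquad J_k=J_{k-1}\Big(I-\frac{\omega_k}{1+\omega_k}v_kv_k^T\Big),\qquad \rho_k=\frac{\bar\rho_k}{N_k^{10}}. \tag{2.5}$$

In terms of the transformed gradient $\tilde g_k=J_{k-1}^Tg_k$, the vector $u_k$ is a positive multiple of $-\tilde g_k+\beta_ku_{k-1}$, where

$$\beta_k=\frac{\|\tilde g_k\|^2}{2|\tilde g_k^Tu_{k-1}|+\eta_k\gamma_k\|u_{k-1}\|}.$$

This is (1.5) with $\mu=2$ and with $\eta_k\gamma_k$ in place of $\|g_{k-1}\|$.

For $\chi_k>0$, the value $\mu=2$ produces a reflection, as in Motzkin and Schoenberg [19], followed by a push of size $\eta_k$. The update of $J$ is Shor's space dilation [10]. Relaxation steps were combined with rescaling, for systems of linear inequalities, by Betke [20] and by Dunagan and Vempala [21].

Besides the standard search, we consider the *floor search*, which is (1.3)–(1.4) with $b_k=\rho_k/2$. The use of a predicted slope in a nonsmooth line search goes back to Wolfe [22].

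**Algorithm 2.1: Variable metric CG method.**

1. Choose $x_0$ and $g_0\in\partial f(x_0)$. If $g_0=0$, stop. Otherwise use (2.2) and set $k=0$.
2. Set $d_k=J_ku_k$. Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_k+\alpha_kd_k)$ satisfying (1.3)–(1.4).
3. Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one. If $g_k=0$, stop.
4. If $g_k^Td_{k-1}\le-\rho_{k-1}$, set $(J_k,u_k,\rho_k)=(J_{k-1},u_{k-1},\rho_{k-1})$. Otherwise use (2.3)–(2.5).
5. Go to Step 2.

Apart from the line search, an iteration costs $O(n^2)$ operations.

We allow $\alpha_k=0$ so that Step 2 is feasible even at a kink. Indeed, if $f$ is bounded below, let $\alpha_k$ minimize $f(x_k+td_k)+\delta b_kt$ over $t\ge0$. Then (1.3) holds. The Clarke directional derivative at $x_{k+1}$ along $d_k$ is at least $-\delta b_k$, so some subgradient satisfies (1.4). Our results hold for every admissible choice in Step 2.

## 3. The convergence analysis

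We first prove the descent property. From now on, the algorithm is assumed not to stop, since it stops only at a stationary point. The letters $c$ and $C$ without subscripts denote positive absolute constants.

**Theorem 3.1.** Under all line searches, the directions of Algorithm 2.1 satisfy

$$g_k^Td_k\le-\tfrac23\rho_k,\qquad \|d_k\|\le1. \tag{3.1}$$

Moreover, at every turn,

$$1+\eta_k\lambda_k\le N_k^2\le1+5\eta_k\lambda_k\le16,\qquad \omega_k\le\tfrac12,\qquad \rho_k\le(1+\eta^2)^{-5}\rho_{k-1}. \tag{3.2}$$

*Proof.* At a turn, $\gamma_k\chi_k=g_k^Td_{k-1}>-\rho_{k-1}$ and $\chi_k\ge-1$. Hence $\chi_k\ge-\eta_k$, and

$$\eta_k\le\lambda_k-2\chi_k\le5\eta_k.$$

We have $N_k^2=1+\lambda_k(\lambda_k-2\chi_k)$, $\eta\le\eta_k\le1$, and $\eta\le\lambda_k\le3$. This gives the bounds on $N_k$ and $\rho_k$. The triangle inequality gives $\lambda_k\le N_k+1\le2N_k$, so $\omega_k\le1/2$.

Since $\lambda_k-\chi_k\ge\eta_k$ and $\gamma_k\eta_k\ge\bar\rho_k$, we obtain

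$$-g_k^Td_k=\frac{\gamma_k(\lambda_k-\chi_k)}{(1+\omega_k)N_k}\ge\frac{2\bar\rho_k}{3N_k}\ge\frac23\rho_k.$$

At all other iterations, $-g_k^Td_k\ge\rho_k$ by definition. Finally, $J_k$ is a product of matrices of norm at most one. ❒

Thus $b_k\ge\rho_k/2$ for both searches, and (1.3) gives

$$f(x_k)-f(x_{k+1})\ge\tfrac12\delta\rho_k\alpha_k\ge\tfrac12\delta\rho_k\|x_{k+1}-x_k\|. \tag{3.3}$$

**Assumption 3.1.** The function $f$ is locally Lipschitz, and $L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

Let $G$ bound the norms of all subgradients on $L_0$, and put $\Lambda_k=\ln(G/\rho_k)\ge0$. The first lemma shows that the floor always falls quickly.

**Lemma 3.1.** Let Assumption 3.1 hold. Under the floor search, $k\le\Lambda_k/\eta^2$. Under the standard search,

$$k+1\le\Big(1+\frac{\Lambda_k}{\eta^2}\Big)\Big(1+\frac{\Lambda_k}{\ln(1/\sigma)}\Big). \tag{3.4}$$

In particular, $\rho_k\to0$ in both cases.

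*Proof.* By (3.2), there are at most $\Lambda_k/\eta^2$ turns up to iteration $k$. Under the floor search, (1.4) makes every iteration $k\ge1$ a turn.

Under the standard search, suppose that none of the iterations $j+1,\dots,j+r\le k$ is a turn. Then $d_{j+r}=\dots=d_j$, and repeated use of (1.4) gives

$$\rho_k\le-g_{j+r}^Td_j\le\sigma^r(-g_j^Td_j)\le\sigma^rG.$$

Hence $r\le\Lambda_k/\ln(1/\sigma)$, and (3.4) follows. ❒

It remains to show that a small floor forces progress in $f$. We call a turn *steep* if $\bar\rho_k<\eta\gamma_k$, and *flat* otherwise. At a steep turn, $\eta_k=\eta$ and $\bar\rho_k=\rho_{k-1}$. At a flat turn, $\eta_k\gamma_k=\bar\rho_k$. A trace and determinant argument, of the kind used in [10], shows that steep turns account for little of the fall of the floor.

**Lemma 3.2.** Under Assumption 3.1,

$$\sum_{j\le k,\ j\text{ steep}}\ln\frac{\rho_{j-1}}{\rho_j}\le\frac{\Lambda_k}{10}. \tag{3.5}$$

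*Proof.* Let $B_j=(J_jJ_j^T)^{-1}$. At a turn, $J_j^{-1}=(I+\omega_jv_jv_j^T)J_{j-1}^{-1}$, so

$$B_j=B_{j-1}+\big((1+\omega_j)^2-1\big)\frac{g_jg_j^T}{\gamma_j^2}.$$

Let $A_j$ be $I$ plus the increments from the steep turns only. Since $A_{j-1}\preceq B_{j-1}$, we have $g_j^TA_{j-1}^{-1}g_j\ge\gamma_j^2$. Therefore, a steep turn multiplies $\det A$ by at least $(1+\omega_j)^2$. By (3.2), it increases the trace by at most

$$\frac54\,\frac{\eta^2G^2}{\rho_{j-1}^2}\le\frac{G^2}{\rho_j^2}-\frac{G^2}{\rho_{j-1}^2}.$$

Thus $\operatorname{tr}A_k\le n-1+G^2/\rho_k^2\le nG^2/\rho_k^2$. The inequality $\det A_k\le(\operatorname{tr}A_k/n)^n$ gives

$$\sum_{j\le k,\ j\text{ steep}}\ln(1+\omega_j)\le n\Lambda_k.$$

At a steep turn, $N_j^2\le1+15\eta\le1.01$. Also, $\omega_j\le\frac54\ln(1+\omega_j)$ because $\omega_j\le1/2$. Hence

$$\ln\frac{\rho_{j-1}}{\rho_j}=5\ln N_j^2\le25\eta\lambda_j=100\eta N_j\omega_j\le160\eta\ln(1+\omega_j).$$

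Summing and using $160\eta n=1/10$ proves (3.5). ❒

The next lemma is the main estimate. It needs the subgradient inequality toward one point only, which will allow us to use it for nonconvex functions. Put

$$\kappa=\delta/1800.$$

**Lemma 3.3.** Let Assumption 3.1 hold, and use either search. Suppose that $y\in\mathbb R^n$ and $\underline f<f(x_0)$ satisfy

$$0\le e_j:=f(x_j)-\underline f\le g_j^T(x_j-y),\qquad 0\le j\le k. \tag{3.6}$$

Then, with $R=\|x_0-y\|$,

$$e_k\le2e_0\left[\frac{GR}{e_0}\Big(\frac{\rho_k}{G}\Big)^{4/5}\right]^{\kappa}. \tag{3.7}$$

*Proof.* Let $K=6/\delta$. For a state $(x,J,u,\rho)$, define

$$z=J^{-1}(x-y),\qquad \Phi=2\|z\|+u^Tz,\qquad X=\rho\Phi,\qquad \Psi=X+Ke,$$

where $e=f(x)-\underline f$. Note that $\|z\|\le\Phi\le3\|z\|$.

The algorithm changes the state by three operations:

- a *move*, which is the line search;
- a *clip*, which lowers $\rho$ to $\bar\rho_j$ at the beginning of a turn;
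- a *bounce*, which is (2.5).

We omit the iteration index and use primes for new values. During a turn, put $h=v^Tz$. By (3.6),

$$\gamma h=g^T(x-y)\ge e\ge0.$$

*Move.* Here $z'=z+\alpha u$, so $X$ grows by at most $3\rho\alpha$. By (3.3), $Ke$ falls by at least $3\rho\alpha$. Thus $\Psi'\le\Psi$.

*Clip.* Here $\rho'=\rho/t\ge\gamma$ for some $t\ge1$; this description also covers a part of a clip. We have $X'=X/t$ and $X'\ge\gamma\|z\|\ge e$. Hence $X'\ge\Psi'/(1+K)$, and

$$\Psi=\Psi'+(t-1)X'\ge\Big(1+\frac{t-1}{1+K}\Big)\Psi'\ge t^{1/(1+K)}\Psi'\ge t^{\delta/2000}\Psi'.$$

*Bounce.* Here $\rho'=\rho/t$ with $t=N^{10}$, and $z'=z+\omega hv$. Using $\lambda>\chi$ and $2N\omega=\lambda/2$, we get

$$\begin{aligned}
N\Phi'&=2N\|z'\|+(u-\lambda v)^Tz'\\
&\le2N\|z\|+2N\omega h+u^Tz-\lambda h+\omega h(\chi-\lambda)\\
&\le\Phi+2(N-1)\|z\|-\tfrac12\lambda h\\
&\le N^2\Phi-\tfrac12\lambda h.
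\end{aligned}$$

Therefore,

$$N^9X'\le X-\frac{\rho\lambda h}{2N^2}. \tag{3.8}$$

If the turn is flat, then $\rho h\ge\eta_je$. By (3.2), $\eta_j\lambda\ge(N^2-1)/5$ and $N\le4$. So (3.8) gives

$$N^9X'\le X-\frac{N^2-1}{10N^2}e\le X-\frac{N-1}{32}e.$$

Since $N^{\delta/200}\le1+(N-1)\delta/200$ and $K\delta/200<1/32$, it follows that $N^{\delta/200}\Psi'\le\Psi$.

We have shown three facts.

(a) No operation increases $\Psi$.

(b) A clip or a bounce that divides $\rho$ by $t$ gives $X'\le t^{-9/10}X$.

(c) A clip or a flat bounce that divides $\rho$ by $t$ gives $\Psi'\le t^{-\delta/2000}\Psi$.

As $e\le e_0$, fact (b) implies $\Psi'-Ke_0\le t^{-9/10}(\Psi-Ke_0)$. Initially, $\Psi-Ke_0\le3\rho_0R$. Together with (a), this shows that every state satisfies

$$\Psi\le Ke_0+3GR(\rho/G)^{9/10}. \tag{3.9}$$

Put $\vartheta=e_0/(GR)$ and $\rho^*=G\vartheta^{10/9}$. By (3.6), $\vartheta\le\rho_0/G\le1$, so $\rho^*\le\rho_0$. If $\rho_k\ge\rho^*$, the bracket in (3.7) is at least one, and there is nothing to prove.

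Otherwise, after splitting one clip into two if necessary, there is a state with $4^{-10}\rho^*\le\rho\le\rho^*$. At this state, (3.9) gives $\Psi\le(K+3)e_0\le\frac32Ke_0$. By Lemma 3.2, the product of the factors $t$ over the later clips and flat bounces, up to iteration $k$, is at least

$$\frac{4^{-10}\rho^*}{\rho_k}\Big(\frac{\rho_k}{G}\Big)^{1/10}=4^{-10}\vartheta^{10/9}\Big(\frac{\rho_k}{G}\Big)^{-9/10}.$$

In the final state, $Ke_k\le\Psi$. Facts (a) and (c) now give

$$e_k\le\tfrac32\,4^{\delta/200}e_0\Big[\vartheta^{-1}(\rho_k/G)^{81/100}\Big]^{\delta/1800}.$$

This implies (3.7), because $\rho_k\le G$. ❒

**Theorem 3.2.** Let $f$ be convex and satisfy Assumption 3.1. Let $f^*$ be its minimum, and let $R$ be the distance from $x_0$ to the set of minimizers. Algorithm 2.1 has the following properties.

(i) Under the standard search, for $0<\varepsilon\le1$, we have $f(x_k)-f^*\le\varepsilon GR$ whenever

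$$k\ge\frac{Cn^2}{\delta^2(1-\sigma)}\ln^2\frac2\varepsilon.$$

(ii) Under the floor search, for all $k$,

$$f(x_k)-f^*\le2GR\exp(-c\delta k/n^2).$$

*Proof.* We may assume that $f(x_0)>f^*$. By convexity, (3.6) holds with $\underline f=f^*$ and $y$ the nearest minimizer. Since $e_0\le GR$ and $\kappa<1$, Lemma 3.3 gives

$$f(x_k)-f^*\le2GR\exp(-\delta\Lambda_k/2250).$$

Part (ii) follows from $\Lambda_k\ge\eta^2k$. If $f(x_k)-f^*>\varepsilon GR$, then $\Lambda_k<2250\,\delta^{-1}\ln(2/\varepsilon)$. Part (i) follows from (3.4) and $\ln(1/\sigma)\ge1-\sigma$. ❒

## 4. Comparison and application

In this section, we show that no direction rule can remove the extra logarithm in Theorem 3.2(i). We then turn to nonconvex problems.

### 4.1. Comparison with other descent direction generators

A *descent direction generator* is a deterministic rule that receives the data $(x_j,f(x_j),g_j)_{j\le k}$ of a run with standard Wolfe steps and returns $d_k$ with $g_k^Td_k<0$. Its memory and arithmetic are unrestricted, and it may depend on $\varepsilon,\delta,\sigma$. It does not choose the steps or evaluate $f$ elsewhere. Examples are the CG methods of [4–6], BFGS, limited-memory BFGS, and Algorithm 2.1.

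**Theorem 4.1.** Let $n\ge2$ and $0<\delta<\sigma<1$, and let $\varepsilon>0$ be small enough in terms of $\sigma$. For every descent direction generator, there are a convex piecewise linear function $f$ with bounded level sets and a run from $x_0=0$ such that

$$f(x_k)-f^*>\varepsilon GR\qquad\text{for all }k\le\frac{c\ln^2(1/\varepsilon)}{\ln(1/\sigma)}.$$

Here $G$ is the Lipschitz constant of $f$, and $R$ is the distance from $x_0$ to the minimizers. All steps of the run are positive and satisfy the standard Wolfe conditions, and $f$ is differentiable at all its iterates.

*Proof.* We construct the function during the run. It is a gently sloping valley with steep sides. Every long step ends on a side, and leaving that side takes a logarithmic number of Wolfe steps.

*Parameters.* Put $\tau=6\varepsilon$. Let $L$ be the largest integer with $\sigma^L>\sqrt\tau$, and let $Q$ be the largest integer with $400^Q\le\tau^{-1/4}$. We construct $S=QL$ steps, which is the required number. Put

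$$T_j=100^jS,\qquad \Delta_j=2\cdot4^{-j},\qquad \theta=\sqrt\tau\,T_Q.$$

Since $\theta/\Delta_Q\le\tau^{1/4}S$, for small $\varepsilon$ we have

$$\sqrt\tau\le\theta\le\Delta_Q/100. \tag{4.1}$$

*The model.* Let $(\xi,\zeta)$ be the first two coordinates of $x$, and call $\zeta$ the height. We maintain a function

$$F(x)=-\tau\zeta+P(x),$$

where $P$ is the maximum of the zero function and finitely many *walls*. A wall is an affine function $m(\xi-s\zeta-r)$ with $|m|>\sqrt\tau$. We call $s$ its slope. It is a right wall if $m>0$ and a left wall if $m<0$.

Exactly one piece will be active at each iterate. Each new piece will lie strictly below the model at all earlier iterates. Hence the data already given to the generator never change.

There will be three kinds of steps: short, long, and crawling. After $j$ long steps, the following properties hold.

- **(I1)** Two of the walls are $\xi-s^+\zeta-r^+$ and $-(\xi-s^-\zeta-r^-)$, where $-1\le s^-<s^+\le1$, $s^+-s^-=\Delta_j$, and $|r^\pm|\le3\Delta_jT_j$.
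- **(I2)** Every right wall has slope greater than $s^+-\sqrt\tau$, and every left wall has slope less than $s^-+\sqrt\tau$.
- **(I3)** All iterates have height at most $T_j$.

Initially, there are two walls, with $s^\pm=r^\pm=\pm1$. Thus $F(0)=0$, and all present and future walls are negative at $0$. Each long step will be followed by $L$ crawling steps, unless the run ends first. So there are at most $Q$ long steps.

At a point with $F\le0$ and $\zeta\le T_Q$, in particular at every iterate, we have $0\le P\le\tau\zeta$. Consequently, at such a point,

$$\zeta\ge0,\qquad P\le\theta,\qquad \operatorname{sign}(m)(\xi-s\zeta-r)\le\theta\quad\text{for every wall}. \tag{4.2}$$

Suppose that no crawling step is due and that the generator returns $d_k$. Let $Z$ be the largest height so far, and put

$$t^*=\inf\{t\ge0:F'(x_k+td_k;d_k)\ge\sigma g_k^Td_k\}\in(0,\infty].$$

Since $\sigma>\delta$, condition (1.3) holds strictly for all finite $t\in(0,t^*]$.

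*Short step.* If $t^*<\infty$ and $x_k+t^*d_k$ has height less than $Z+1$, take a step slightly longer than $t^*$. The height remains below $Z+1$, condition (1.3) remains strict, and every active piece satisfies (1.4).

If several pieces of $P$ are active at the new point, let $\varphi_1$ be an active wall and $\varphi_2$ another active piece. Every proper convex combination of them lies strictly below $P$ at the earlier iterates. Add to $P$ such a combination, very close to $\varphi_1$, plus a sufficiently small positive constant. This is a wall satisfying (I2). It is the only active piece at $x_{k+1}$, and both Wolfe conditions still hold.

*Long step.* In the remaining case, the ray points upward, because $F\ge-\tau\zeta$ is bounded below on any other ray. Let $x_{k+1}$ be the first point of the ray at which $t=t^*$ or the height is $50T_j$. Write $(\xi',\zeta')$ for its first two coordinates. Then $\zeta'\ge Z+1$.

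Put $s^0=(s^++s^-)/2$. We claim that, after exchanging left and right if necessary,

$$\frac{\xi'-\xi_i}{\zeta'-\zeta_i}\ge s^0-\frac{\Delta_j}{8}\qquad\text{for all }i\le k. \tag{4.3}$$

If $t=t^*$, at least two pieces are active at $x_{k+1}$, so some wall is active. We may assume that it is a right wall, and then $\xi'-s\zeta'-r\ge0$. By (4.2) and $\zeta'-\zeta_i\ge1$, the quotient in (4.3) is at least $s-\theta$. By (I2) and (4.1), this is at least $s^+-2\theta\ge s^0$.

If $\zeta'=50T_j$, we may assume that $\xi'-s^0\zeta'\ge0$. By (I1), (I3), and (4.2),

$$\xi_i-s^0\zeta_i\le\tfrac12\Delta_jT_j+r^++\theta\le4\Delta_jT_j.$$

Since $\zeta'-\zeta_i\ge49T_j$, the quotient is at least $s^0-4\Delta_j/49$. This proves (4.3).

Put $s'=s^0-\Delta_j/4$, and add the right wall

$$P(x_{k+1})+\epsilon'+(\xi-\xi')-s'(\zeta-\zeta'),$$

where $0<\epsilon'\le\theta$ is small enough to preserve (1.3). It is the only active piece at $x_{k+1}$. By (4.1)–(4.3), its value at each earlier iterate is at most $2\theta-\Delta_j/8<0$. The new gradient has first two coordinates $(1,-s'-\tau)$. So (4.3) with $i=k$ gives $g_{k+1}^Td_k>0$, and (1.4) holds.

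This wall becomes the right wall in (I1). We have $s'-s^-=\Delta_{j+1}$. Since the old value of $P(x_{k+1})$ is at least $\xi'-s^+\zeta'-r^+$, the new intercept satisfies

$$0<r^+_{\rm new}\le r^++(s^+-s')\zeta'\le53\Delta_jT_j\le3\Delta_{j+1}T_{j+1}.$$

Thus (I1) and (I2) are preserved.

*Crawling step.* Let $\varphi$ be the affine piece of $F$ that is active at $x_k$. Take $\alpha_k>0$ so small that $\varphi$ remains the only active piece and the height changes by less than one. Choose a number $\bar\varphi$ with $\varphi(x_{k+1})<\bar\varphi<\varphi(x_k)$, and add to $F$ the piece

$$\sigma\varphi+(1-\sigma)\bar\varphi.$$

It lies strictly below $F$ at $x_0,\dots,x_k$, because $\bar\varphi<F(x_k)\le F(x_i)$ for $i\le k$. It is the only active piece at $x_{k+1}$. Hence $g_{k+1}=\sigma g_k$, and (1.4) holds for whichever direction the generator has chosen. The decrease of $F$ is at least $\sigma\alpha_k|g_k^Td_k|$, so (1.3) holds as well.

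The $i$th crawling step after the above long step adds to $P$ a right wall with $m=\sigma^i$ and slope $s'-(1-\sigma^i)\tau/\sigma^i$. As $\sigma^i>\sqrt\tau$ for $i\le L$, property (I2) is preserved. Short and crawling steps raise the largest height by at most one each. Since $T_0=S$ and $50T_j+S\le T_{j+1}$, property (I3) holds throughout.

*Conclusion.* After $S$ steps, define

$$f(x)=\max\{F(x),\,-2\tau T_Q,\,\|x\|_\infty-M\},$$

with $M$ sufficiently large. At the iterates, $F\ge-\tau T_Q$, so $f=F$ near each of them.

Let $s^0$ be the final midpoint. All walls are negative at $0$. By (I2) and (4.1), they decrease along $(s^0,1,0,\dots,0)$. Hence $2T_Q(s^0,1,0,\dots,0)$ is a minimizer, and $f^*=-2\tau T_Q$. Thus $R\le2\sqrt2\,T_Q$. All pieces have gradients of norm at most $2$, so $G\le2$. Therefore,

$$f(x_k)-f^*\ge\tau T_Q=6\varepsilon T_Q>\varepsilon GR\qquad\text{for all }k\le S.\qquad ❒$$

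Together, Theorems 3.2 and 4.1 show that, for fixed $n\ge2$, $\delta$, and $\sigma$, the optimal worst-case complexity of descent direction generators on convex functions is $\Theta(\ln^2(1/\varepsilon))$. The function in the lower bound depends on $\varepsilon$ and on the generator.

### 4.2. Training two-layer neural network models

For a nonconvex function, the metric learned in one region can be misleading in another. We therefore add a restart test.

**Algorithm 4.1: Restarted variable metric CG method.**

1. Set $p=0$ and start Algorithm 2.1.
2. After each execution of Step 4, test whether
$$\rho_k<\big(f(x_p)-f(x_k)\big)^{9/10}. \tag{4.4}$$
3. If (4.4) holds, set $p=k$ and replace $(J_k,u_k,\rho_k)$ by $(I,-g_k/\|g_k\|,\|g_k\|)$. In either case, continue Algorithm 2.1.

The iterations from one value of $p$ to the next value $p'$ form a *cycle*. The results of Section 3 apply within each cycle, including to the value of $\rho_{p'}$ that is discarded. In this subsection, either search may be used.

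**Lemma 4.1.** Let Assumption 3.1 hold. There is $c_1>0$, depending only on $\delta$ and $G$, such that the following hold for every unit vector $a$ and all $\epsilon,r>0$.

(i) If $g_j^Ta\ge\epsilon$ for $p\le j\le k$ within a cycle, then $\rho_k\ge c_1\epsilon^{5/4}$.

(ii) Suppose that the cycle ends at $p'$, and put $D=f(x_p)-f(x_{p'})$. If $g_j^Ta\ge\epsilon$ for all $j\in[p,p']$ with $\|x_j-x_p\|\le r$, then

$$c_1\epsilon^{5/4}\le\max\Big\{D^{9/10},\frac{2D}{\delta r}\Big\}. \tag{4.5}$$

*Proof.* (i) For large $R$, condition (3.6) holds on $[p,k]$ with $y=x_p-Ra$ and $\underline f=f(x_p)-\epsilon R/2$. As $R\to\infty$, we have $e_k/e_p\to1$. Thus (3.7) gives

$$1\le2\big[(2G/\epsilon)(\rho_k/G)^{4/5}\big]^\kappa,$$

which proves the claim.

(ii) If $x_p,\dots,x_{p'}$ all lie in the ball, combine (i) with (4.4). Otherwise, all steps up to the first exit use floors of at least $c_1\epsilon^{5/4}$. Then (3.3) gives $D\ge\frac12\delta rc_1\epsilon^{5/4}$. ❒

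**Theorem 4.2.** Let Assumption 3.1 hold. Either Algorithm 4.1 eventually stays at a stationary point, or it has infinitely many cycles and every cluster point of their starting points is stationary.

*Proof.* Suppose that a cycle never ends. By Lemma 3.1, $\rho_k\to0$. Since (4.4) never holds, $f(x_k)=f(x_p)$ for all $k\ge p$. By (3.3), $x_k=x_p$. If $0\notin\partial f(x_p)$, a unit vector that separates $0$ from $\partial f(x_p)$ contradicts Lemma 4.1(i).

If there are infinitely many cycles, their decreases $D$ tend to zero. Suppose that a cluster point $\bar x$ of their starting points is not stationary. By separation and the upper semicontinuity of $\partial f$, there are a unit vector $a$ and $\epsilon,r>0$ such that $g^Ta\ge\epsilon$ for all subgradients at points within $2r$ of $\bar x$. Then (4.5) holds for infinitely many cycles with the same $\epsilon$ and $r$, which is impossible. ❒

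We call $f$ *piecewise strongly convex* if, for some $\nu>0$, the space $\mathbb R^n$ is a finite union of closed convex sets on each of which $f(x)-\nu\|x\|^2$ is convex. Such a function can have many local minimizers and saddle points.

Every point $\bar x$ has a neighborhood $\|x-\bar x\|<r_0$ that meets only the pieces containing $\bar x$. In this neighborhood,

$$g^T(x-\bar x)\ge f(x)-f(\bar x)+\nu\|x-\bar x\|^2\qquad\text{for all }g\in\partial f(x). \tag{4.6}$$

At points of differentiability, (4.6) holds for $g=\nabla f(x)$ by strong convexity on the segment $[\bar x,x]$. It extends to $\partial f(x)$ by limits and convex combinations. This is a local form of star-convexity; see [23] for cutting plane methods under global star-convexity.

**Theorem 4.3.** Let $f$ be piecewise strongly convex and satisfy Assumption 3.1. Then the iterates of Algorithm 4.1 converge to a stationary point $\bar x$. For all sufficiently large $k$,

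$$\|x_k-\bar x\|+f(x_k)-f(\bar x)\le
\begin{cases}
\exp(-c\delta k/n^2)&\text{under the floor search},\\[2pt]
\exp\big(-c\sqrt{\delta(1-\sigma)k}/n\big)&\text{under the standard search}.
\end{cases} \tag{4.7}$$

The constant $c$ is absolute. The index from which (4.7) holds depends on $f$ and on the run.

*Proof.* By Theorem 4.2, we may assume that there are infinitely many cycles. Let $\bar x$ be a cluster point of their starting points. It is stationary, and $e_k=f(x_k)-f(\bar x)$ decreases to zero. Every cycle decreases $f$ strictly by (4.4), so $e_k>0$.

Consider a cycle $[p,p']$ with $R=\|x_p-\bar x\|<r_0/2$. We assume that $e_p$ is below a threshold that depends only on $G,\nu,\delta,r_0$.

*Step 1: $R\le e_p^{3/10}$.* By (4.6), $R\le G/\nu$, so $r=\nu R^2/(8G)\le R/2$. If $\|x_j-x_p\|\le r$, then (4.6) and $e_j\ge0$ give

$$g_j^T(x_p-\bar x)\ge\nu R^2/4-Gr=\nu R^2/8.$$

Apply (4.5) with $a=(x_p-\bar x)/R$, $\epsilon=\nu R/8$, and $D\le e_p$. For a constant $C_1$ independent of the cycle,

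$$R^{5/4}\le C_1\max\{e_p^{9/10},\,e_p/R^2\}.$$

Hence $R=O(e_p^{4/13})$. Since $4/13>3/10$, the claim follows for small $e_p$.

*Step 2: a small floor forces progress.* Let $p\le k\le p'$. Suppose that $x_p,\dots,x_k$ lie in the neighborhood of (4.6) and that $\rho_k\le e_p^{9/10}$. Lemma 3.3 with $y=\bar x$ and $\underline f=f(\bar x)$ gives, for small $e_p$,

$$e_k\le2e_p\big[G^{1/5}e_p^{1/50}\big]^\kappa\le e_p^{1+\kappa/100}\le e_p/2. \tag{4.8}$$

*Step 3: the cycle stays near $\bar x$.* We show by induction that

$$\rho_j\ge(e_p/2)^{9/10}\qquad\text{for }p\le j<p'. \tag{4.9}$$

Suppose that this holds for $p\le j<k$, where $k\le p'$. By (3.3) and Step 1,

$$\|x_j-\bar x\|\le e_p^{3/10}+\frac4\delta e_p^{1/10}<\frac{r_0}{2}\qquad\text{for }p\le j\le k. \tag{4.10}$$

If $\rho_k<(e_p/2)^{9/10}$, Step 2 gives $f(x_p)-f(x_k)\ge e_p/2$. Then $k>p$ and (4.4) holds, so $k=p'$. This proves (4.9), and it proves (4.10) up to $k=p'$.

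At the end of the cycle, (4.4) shows that the discarded floor is less than $e_p^{9/10}$. Thus (4.8) gives

$$e_{p'}\le e_p^{1+\kappa/100}. \tag{4.11}$$

By (4.10), the next cycle satisfies the same hypotheses, and so do all later cycles. In particular, $x_k\to\bar x$.

*Step 4: the rate.* Let $p_0<p_1<\cdots$ be the starting indices of these cycles, and put $\ell_i=\ln(1/e_{p_i})$. For small $e_{p_0}$, we have $\ell_i\ge1$, and (4.9) gives $\ln(G/\rho_j)\le\ell_i$ for $p_i\le j<p_{i+1}$. By Lemma 3.1, the length of cycle $i$ is at most $Cn^2\ell_i$ under the floor search, and at most $Cn^2\ell_i^2/(1-\sigma)$ under the standard search.

By (4.11), $\ell_{i+1}\ge(1+\kappa/100)\ell_i$. Summing the geometric series, for $p_i\le k<p_{i+1}$ we obtain, respectively,

$$k-p_0\le\frac{Cn^2\ell_i}{\delta}\qquad\text{and}\qquad k-p_0\le\frac{Cn^2\ell_i^2}{\delta(1-\sigma)}.$$

By (4.10), the left side of (4.7) is at most $(6/\delta)\exp(-\ell_i/10)$. This proves (4.7). ❒

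We now consider a network with $m$ hidden ReLU units, hidden weights $W=(w_1,\dots,w_m)$, and fixed output weight vectors $w_1^*,\dots,w_m^*$. For finitely many training pairs $(\mathbf x_i,\mathbf y_i)$, the regularized error is

$$E(W)=\sum_i\mathcal L\Big(\sum_{j=1}^mw_j^*\max\{0,w_j^T\mathbf x_i\},\ \mathbf y_i\Big)+\nu\sum_{j=1}^m\|w_j\|^2,\qquad \nu>0. \tag{4.12}$$

The loss $\mathcal L$ is nonnegative, convex, and continuously differentiable in its first argument. The squared error and the softmax cross-entropy are examples.

For one output, replacing $(w_j^*,w_j)$ by $(\operatorname{sign}w_j^*,|w_j^*|w_j)$ does not change the network. In that case, (4.12) with $w_j^*=\pm1$ is a reparametrization of training both layers with prescribed output signs and the penalty $\nu\sum_j|w_j^*|^2\|w_j\|^2$.

The steps can be computed by the following randomized form of the bracketing search of [9]. Start with $t_-=0$ and $t_+=\infty$. While $t_+=\infty$, draw a trial step $t$ uniformly from $[2t_-+1,2t_-+2]$. Afterwards, draw it uniformly from the middle third of $[t_-,t_+]$. If (1.3) fails, set $t_+=t$. If only (1.4) fails, set $t_-=t$. Otherwise accept $t$.

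**Corollary 4.1.** For all data, all widths, all $\nu>0$, and all initial weights, Algorithm 4.1 applied to (4.12) converges to a stationary point of $E$. It satisfies (4.7), where $n$ is the number of hidden weights.

For almost all initial weights, with probability one, every call of the bracketing search terminates with a positive step and evaluates $E$ only at points of differentiability.

*Proof.* The hyperplanes $w_j^T\mathbf x_i=0$ with $\mathbf x_i\ne0$ divide the weight space into finitely many closed convex cones. On each cone the outputs are linear in $W$, a fact that also underlies [24]. Hence $E$ is piecewise strongly convex. It is locally Lipschitz and satisfies $E\ge\nu\|W\|^2$, so Theorem 4.3 applies.

Suppose that $W_k$ lies on none of the hyperplanes, as is true for almost all $W_0$. The search line meets them in finitely many points, which the trial steps avoid with probability one. The function

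$$\psi(t)=E(W_k+td_k)-E(W_k)+\delta b_kt$$

is piecewise continuously differentiable and tends to infinity. So the search either terminates or makes $t_+$ finite. From then on,

$$\psi(t_-)\le0<\psi(t_+),\qquad \psi'(t_-)<-(\sigma-\delta)b_k.$$

If the search never terminates, both ends tend to a point $\bar t$ with $\psi(\bar t)=0$. If eventually $t_-=\bar t$, then $\psi'(\bar t)<0$ contradicts $\psi(t_+)>0$. Otherwise, the left derivative of $\psi$ at $\bar t$ is negative, which contradicts $\psi(t_-)\le0$. Thus the search terminates off the hyperplanes, and induction on $k$ completes the proof. ❒

Linear convergence of gradient descent to zero training error is known for sufficiently wide, randomly initialized ReLU networks [25]. Corollary 4.1 needs no condition on the width or the data, and no nondegeneracy of the limit. Its conclusion is stationarity, not global optimality.

## 5. Conclusions

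In this paper, we combined a coefficient of the form (1.5) with a rank-one update of the metric. Under every weak Wolfe line search, the resulting method minimizes every convex function with bounded level sets to the scaled accuracy $\varepsilon$ in $O(n^2\ln^2(1/\varepsilon))$ iterations. For $n\ge2$, this dependence on $\varepsilon$ is optimal among deterministic descent direction generators. The second logarithm is caused by the standard Wolfe conditions, and the floor search removes it. With restarts, the same orders hold asymptotically for piecewise strongly convex functions, including the regularized two-layer ReLU problem (4.12).

Several limitations remain. The numerical constants were chosen to simplify the proofs and give very large bounds, and no experiments were performed. The method stores an $n\times n$ matrix. The bounds count line searches, so they do not improve the evaluation complexity of cutting plane methods. The optimal dependence on $n$ under the standard search is left open.
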